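# The Restless Hidden Markov Bandit with Linear Rewards and No Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit whose reward is the inner product of an action with a random vector emitted by a hidden Markov chain. If the reward is noiseless and the vector comes from a known finite list, a small perturbation of the action is known to reveal the state. We remove all three assumptions: the supports are unknown, they may be uncountable, and the reward may be noisy. For every bound on the covering numbers of the supports and every noise level, we determine, up to logarithmic factors, the minimax regret against an oracle that sees the previous state. One algorithm attains it without knowing either quantity. For noiseless supports of dimension $\alpha$, hiding the state costs $T^{\alpha}$ if $\alpha\le 1/2$, costs $T^{(3\alpha-1)/(2\alpha)}$ if $1/2\le\alpha\le1$, and costs $T$ beyond that. We then drop the Markov assumption. A single bandit policy earns the optimal *full-information* average reward on every stationary process of zero information dimension rate, and zero cannot be replaced by any positive number.

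## I. Introduction

### A. Preliminaries

In round $t$ a learner selects an arm $b_t$ from a finite set $\mathcal B$ and an action $a_t$ from a polytope $\mathcal A\subset\mathbb R^N$. It observes only the scalar

$$r_t=\langle a_t,\theta_t\rangle+\eta_t. \tag{1}$$

Here $\eta_t$ is noise, and $\theta_t$ is drawn from a distribution on a set $\Theta_{b_t,s_t}$, where $(s_t)$ is a hidden Markov chain. The learner competes with an oracle that knows the model and is told $s_{t-1}$ before acting. In cognitive radio, $s_t$ describes the primary user, $\theta_t$ lists the rates of the sub-bands, $a_t$ allocates time among them, and only the total rate is reported back.

Yemini, Leshem and Somekh-Baruch [1] introduced this model and obtained logarithmic regret against this strong oracle. They assume that $\eta_t=0$ and that the sets $\Theta_{b,s}$ are finite and known. After a tiny random perturbation of the action, distinct vectors give distinct rewards, so the state can be looked up in a table.

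This leaves open how far the phenomenon extends. A learner seldom has an exact table, and the treatment of additive noise in [1] supposes that the state is revealed. We ask when one number per round can replace observation of the state, and at what cost.

### B. Discussion

Work on bandits with latent dynamics usually compares the learner with an oracle that cannot see the state either. Zhou et al. [2] obtain $\tilde O(T^{2/3})$ regret against the best belief-based policy in regime switching bandits, and Li and Stoltz [3] use belief-based benchmarks in a contextual model. Restless and unobserved Markovian arms are studied in [4], [5]. With finitely many actions there is nothing to perturb, and the oracle of [1] is in general out of reach. With one arm, one state and no additive noise, (1) is the linear bandit with parameter noise of Ezer, Peled-Cohen and Mansour [6], where there is no state to recover.

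State recovery is related to analog compression [7], [8]. On a *known* set of dimension less than one, a random linear functional is injective outside a null set [8], [9]. If the box dimension is less than one half, it is injective everywhere [10]. Universal compressed sensing [11] handles unknown sources, and the information dimension rate [12] is an achievable measurement rate for stationary ones. Those schemes measure long blocks jointly and decode afterwards. Here each vector is measured once and must be decoded immediately. The set has to be learned from the same unlabeled measurements, and randomness in a measurement costs reward.

We borrow several tools. The perturbation comes from [1]. Averaging a singular kernel over directions is Kaufman's approach to projection theorems [13]. Our weight update is the promotion step of Littlestone's Winnow [14], and our regression weights are those of He et al. [15].

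*Contributions:* Theorems 1 and 2 express the minimax regret through one explicit function of the covering numbers and the noise level, with no regularity assumed of the covering numbers. The upper bound rests on a decoder that needs no table and certifies its own error probability. The certificate sets the size of the perturbation. As in [1], the number of vertices of $\mathcal A$ plays no role. Theorem 3 treats general stationary processes. It shows that the optimal average reward of full-information sequential decisions, studied by Algoet [16], is attainable from bandit feedback whenever the information dimension rate vanishes.

## II. Model Formulation

The polytope $\mathcal A$ lies in the Euclidean unit ball and contains a ball with center $a^\circ$ and radius $\kappa>0$. The chain $(s_t)_{t\ge0}$ has a finite state space, an arbitrary transition matrix $P_S$ and an arbitrary initial law. The learner does not influence it. Given $(b_t,s_t)=(b,s)$, the vector $\theta_t$ is drawn from a law on $\Theta_{b,s}$, independently of the past and of $a_t$. The union $\Theta$ of all the sets $\Theta_{b,s}$ lies in the unit ball. The noise is i.i.d., independent of everything else and centered, with $|\eta_t|\le\sigma\le1$.

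**Definition 1 (Separation).** The model has separation $\Delta\in(0,1]$ if $\operatorname{dist}(\Theta_{b,s},\Theta_{b,s'})\ge\Delta$ for all $b$ and all $s\ne s'$.

This is the quantitative form of the disjointness required in [1]. **The learner knows only $\mathcal A$, $\mathcal B$, $\Delta$ and the horizon $T\ge2$.**

**Definition 2 (Regret).** Let $\mu(b,s)$ be the mean of $\theta_t$ when $b_t=b$ and $s_{t-1}=s$, and let $V(s)=\max_{b,a}\langle a,\mu(b,s)\rangle$. The regret is

$$R(T)=E\sum_{t=1}^T\big[V(s_{t-1})-r_t\big].$$

The model has gap $g$ if $V(s)-\langle v,\mu(b,s)\rangle$ is either zero or at least $g$, for all $s$, $b$ and all vertices $v$ of $\mathcal A$.

For an irreducible aperiodic chain, $R(T)$ differs from the expected regret of [1] by a term bounded in $T$.

**Definition 3 (Profile and Recovery Cost).** A profile is a nonincreasing function $n:(0,1]\to[1,\infty)$. The model has profile $n$ if, for every $x$, the set $\Theta$ can be covered by at most $n(x)$ closed balls of radius $x$. For $\delta\in(0,1]$ put

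$$m(\delta)=\begin{cases}\min\{n(\delta),T\},&\delta\ge\sigma,\\ T,&\delta<\sigma,\end{cases}\qquad h_i(\delta)=\inf_{\max\{\delta,\sigma\}\le x\le1}x\,n(x)^i,\quad i=1,2.$$

The recovery cost is

$$\Gamma=\Gamma(n,\sigma,T)=\sup_{0<\delta\le1}\ \min\Big\{m(\delta),\ \sqrt{T\,m(\delta)\,h_1(\delta)},\ T\,h_2(\delta)\Big\}. \tag{2}$$

Always $1\le\Gamma\le T$.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|x\|_D^2=x^\top Dx$. The symbol $\tilde O$ hides an absolute constant and a fixed power of $\log(N|\mathcal B|T/(\kappa\Delta))$.

## III. State Recovery and Learning without Side Information

### A. The Motivation for the Algorithm

The three terms in (2) have simple meanings. At resolution $\delta$, at most $m(\delta)$ rounds bring a vector unlike all earlier ones. Under a perturbation of size $\epsilon$, such a vector is confused with some other part of $\Theta$ with probability about $h_1/\epsilon$. Balancing $mh_1/\epsilon$ against the cost $T\epsilon$ gives the second term. Once $\epsilon$ exceeds $h_2$, a well-chosen perturbation separates all distant pairs at once, which gives the third term.

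To exploit this, the learner must decide from $r_t$ which resolution to trust. That decision and the possible confusion depend on the same perturbation, so their probabilities cannot simply be multiplied. We resolve this with the heavy-tailed kernels

$$k_j(x)=\min\{1,\delta_j/|x|\},\qquad \delta_j=2^{2-j},\quad j=0,\dots,J.$$

Their average over the perturbation exceeds their *minimum* by at most the factor $\ell=6J\sqrt N$, where $J\geq 1$.

**Lemma 1.** Let $\xi$ be uniform on the unit ball, let $X=c+\langle\xi,u\rangle$, and let $\rho=|c|+\|u\|$. Then $\rho\Pr(|X|\le x)\le6\sqrt N\,x$ for all $x>0$. If $\rho\le4$, then for every $j\le J$,

$$k_j(X)\ge k_j(\rho)\ \text{ surely},\qquad E\,k_j(X)\le\ell\,k_j(\rho).$$

The proof is in Appendix A.

### B. Estimation of the Reward Vectors

Set

$$\Delta_0=\frac{\Delta}{8N^{3/2}},\qquad \tau=\frac1{4\ell(J+1)},\qquad G=\frac{5\ell}{\kappa\tau^2\Delta_0},\qquad \Lambda=2N(J+1),$$

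where $J$ is the smallest positive integer with $G\delta_JT^3\le1$. Since $G$ is polynomial in $J$, we have $J=O(\log(NT/(\kappa\Delta)))$.

**Algorithm 1 (Decoder).** For each scale $j\in\{0,\dots,J\}$ keep a measure $w_j$, initially the uniform probability measure on the ball of radius 2. Write $W_j$ for its current total mass. In round $t$, given a nominal action $\bar a_t\in\mathcal A$, proceed as follows.

1. *Tune.* Put $\epsilon_t=(1+\sum_{i<t}Z_i)/T$ and $z_j=G\delta_jW_j/\epsilon_t$. Let $j^*$ be the smallest $j$ with $G\delta_jW_j^2\le\epsilon_t$.

2. *Perturb.* Draw $\xi$ uniformly from the unit ball and put $a_t=(1-\epsilon_t)\bar a_t+\epsilon_t(a^\circ+\kappa\xi)$. Redraw until
$$\iint\|\phi-\psi\|\,k_{j^*}(\langle a_t,\phi-\psi\rangle)\,dw_{j^*}(\phi)\,dw_{j^*}(\psi)\le\frac{2\ell\delta_{j^*}W_{j^*}^2}{\kappa\epsilon_t}. \tag{3}$$
Play $a_t$ and observe $r_t$.

3. *Decode.* With $e(\phi)=r_t-\langle a_t,\phi\rangle$, let
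$$L_j=\int k_j(e(\phi))\,dw_j(\phi),\qquad \hat\theta^{(j)}=\frac1{L_j}\int\phi\,k_j(e(\phi))\,dw_j(\phi).$$
Among the scales $j\le j^*$ with $L_j\ge\tau$, select one with the smallest $z_j$. Output $\hat\theta_t=\hat\theta^{(j)}$.

4. *Certify.* Let $H_j=\{\phi:|e(\phi)|\le\delta_j\}$. Scale $j$ *passes* if $w_j(H_j)\ge1$ and *fails* otherwise. If $j^*$ passes, put $Z_t=0$. Otherwise let $Z_t$ be the minimum of 1 and of $z_j$ over the passing scales $j<j^*$.

5. *Update.* For every failing scale $j$, double $w_j$ on $H_j$.

These steps are well defined. Since $Z_t\in[0,1]$, we have $1/T\le\epsilon_t\le1$. Hence $a_t\in\mathcal A$ and $\|a_t-\bar a_t\|\le2\epsilon_t$. An update adds mass less than one, so $1\le W_j\le T$ and scale $J$ qualifies in Step 1. Since $|e(\phi)|\le4=\delta_0$, scale 0 always passes and has $L_0=1$.

By Lemma 1, the left side of (3) has mean at most half the right side when $\xi$ is uniform. A draw is therefore accepted with probability at least $1/2$, and **the accepted $\xi$ has at most twice the uniform density**.

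Call round $t$ a *mistake* if $\|\hat\theta_t-\theta_t\|>\Delta_0$. The decoder's guarantee requires no statistical model.

**Proposition 1.** Let $\Theta$ have profile $n$. Let $\bar a_t\in\mathcal A$, $\theta_t\in\Theta$ and $\eta_t\in[-\sigma,\sigma]$ be chosen arbitrarily, possibly from the past, before the perturbation of round $t$ is drawn.

1. With probability at least $1-1/T$, for every $t\le T$ the first $t$ rounds contain at most $9(J+1)(T\epsilon_t+\log2T)$ mistakes.
2. Surely, $\sum_{t\le T}\epsilon_t\le T\epsilon_T\le18\,G\Lambda^2\Gamma$.

### C. Estimation of the Expected Rewards

Let $d=N|\mathcal B|$. Let $x(b,a)\in\mathbb R^d$ have $a$ in block $b$ and zeros elsewhere. Put

$$\beta=\sqrt{|\mathcal B|}+4\sqrt{d\log(1+T)}+1+\log4T,\qquad C_t=20(J+1)(T\epsilon_t+\log 2T).$$

**Algorithm 2 (Learner).** Partition $\mathbb R^N$ by a uniformly shifted grid of cubes with side $2N\Delta_0$. The *context* of round $t\ge2$ is the pair formed by $b_{t-1}$ and the cube containing $\hat\theta_{t-1}$. Round 1 has a context of its own. In round $t$:

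1. With sums over earlier rounds in the same context, form $D=I+\sum_i\omega_ix_ix_i^\top$ and $\hat\mu=D^{-1}\sum_i\omega_ir_ix_i$.
2. Choose an arm $b_t$ and a vertex $\bar a_t$ so that $x_t=x(b_t,\bar a_t)$ maximizes $\langle x,\hat\mu\rangle+\beta\|x\|_{D^{-1}}$.
3. Put $u_t=\|x_t\|_{D^{-1}}$ and $\omega_t=\min\{1,1/(C_tu_t)\}$. Pull $b_t$ and run one round of Algorithm 1 with nominal action $\bar a_t$.

### D. Main Theorems: The Minimax Regret

**Theorem 1.** Consider a model with separation $\Delta$, profile $n$, noise level $\sigma$ and gap $g$. Let $M\le\min\{n(\Delta_0),(3/\Delta_0)^N\}$ be the least number of balls of radius $\Delta_0$ that cover $\Theta$. Algorithm 2 satisfies

$$R(T)=\tilde O\!\left(\frac{N^7|\mathcal B|^3M}{\kappa\Delta}\Big[\Gamma(n,\sigma,T)+\min\{\sqrt T,1/g\}\Big]\right).$$

**Theorem 2.** For every polytope $\mathcal A$ as above with $N\ge3$ there is $c>0$ with the following property. Fix any $\mathcal B$, any profile $n$, $\sigma\in[0,1]$, $T\ge2$ and $\Delta,g\in(0,c]$. For every policy there is a model with at most four states, separation $\Delta$, profile $12n$, noise level $\sigma$ and gap $g$ on which

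$$R(T)\ge c\Big[\Gamma(n,\sigma,T)+\min\{\sqrt T,1/g\}\Big].$$

Replacing $n$ by $12n$ multiplies $\Gamma$ by at most 144. For fixed $\mathcal A,\mathcal B,\Delta$, the two bounds therefore agree up to a power of $\log T$, uniformly in $n$, $\sigma$ and $g$. The term $\min\{\sqrt T,1/g\}$ arises even with a single state, so $\Gamma$ is the cost of hiding the state.

**Corollary 1.** The recovery cost takes the following values.

| Profile $n(x)$ | $\Gamma(n,\sigma,T)$ |
|---|---|
| constant $K$ | $\max\{\min(K,T),\ T\min(1,\sqrt{K\sigma},K^2\sigma)\}$ |
| $x^{-\alpha}$, $0<\alpha\le\frac13$ | $\max\{T^\alpha,\ T\sigma^{1-2\alpha}\}$ |
| $x^{-\alpha}$, $\frac13\le\alpha\le\frac12$ | $\max\{T^\alpha,\ T\sigma^{(1-\alpha)/2}\}$ |
| $x^{-\alpha}$, $\frac12\le\alpha<1$ | $\max\{T^{(3\alpha-1)/(2\alpha)},\ T\sigma^{(1-\alpha)/2}\}$ |
| $x^{-\alpha}$, $\alpha\ge1$ | $T$ |

For $\sigma=0$ and any profile, $\Gamma=o(T)$ if and only if $\inf_xx\,n(x)=0$. Likewise, $\Gamma$ is polylogarithmic in $T$ if and only if $n(x)$ is polylogarithmic in $1/x$.

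The computation is in Appendix B. In particular, the model of [1] admits polylogarithmic regret with no knowledge of the supports or of the number of states.

## IV. Proof of Theorem 1

The regret has three sources: errors in state recovery, the perturbation, and suboptimal nominal actions. The first two subsections prove Proposition 1.

### A. Regret Caused by Errors in State Recovery

Let $\mathcal F_t$ contain the past together with $b_t,\bar a_t,\theta_t$ and $\eta_t$. Given $\mathcal F_t$, only the perturbation is random in round $t$.

**Lemma 2.** $\Pr(\text{round }t\text{ is a mistake}\mid\mathcal F_t)\le2(J+1)\,E[Z_t\mid\mathcal F_t]$.

*Proof.* Condition on $\mathcal F_t$. The residual $e(\phi)=\langle a_t,\theta_t-\phi\rangle+\eta_t$ is an affine function of $\xi$. Let $\rho(\phi)$ be the maximum of its absolute value over the unit ball. Then $\kappa\epsilon_t\|\phi-\theta_t\|\le\rho(\phi)\le4$, and so

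$$\|\phi-\theta_t\|\,k_j(\rho(\phi))\le\frac{\delta_j}{\kappa\epsilon_t}. \tag{4}$$

Put $\Phi_j=\int k_j(\rho(\phi))\,dw_j(\phi)$, and call scale $j$ *trained* if $\Phi_j\ge\tau$. This property does not depend on $\xi$, and scale 0 has it. Lemma 1 and the density bound for $\xi$ give

$$L_j\ge\Phi_j\ \text{ surely},\qquad E\,L_j\le2\ell\Phi_j. \tag{5}$$

We need four facts.

*(a) With probability at least $1/2$, no untrained scale passes.* If $j$ passes, then $L_j\ge w_j(H_j)\ge1$. For untrained $j$, by (5), this has probability at most $2\ell\tau=1/(2(J+1))$. Take a union bound.

*(b) For each $j$, $\Pr(L_j\ge\tau,\ \|\hat\theta^{(j)}-\theta_t\|>\Delta_0)\le z_j$.* On this event, $\int\|\phi-\theta_t\|k_j(e(\phi))\,dw_j>\tau\Delta_0$. By Lemma 1 and (4), the integral has mean at most $2\ell\delta_jW_j/(\kappa\epsilon_t)$. Apply Markov's inequality.

*(c) If $j^*$ is trained, then $\|\hat\theta^{(j^*)}-\theta_t\|\le\Delta_0$ surely.* Drop the index $j^*$. Average the inequality $\|\phi-\theta_t\|\le\|\phi-\psi\|+\|\psi-\theta_t\|$ over $\phi$ with law $k(e(\phi))\,dw/L$ and over $\psi$ with law $k(\rho(\psi))\,dw/\Phi$. Since $\max\{|x|,|y|\}\ge|x-y|/2$ and $k\le1$, we have $k(x)k(y)\le2k(x-y)$. Therefore

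$$k(e(\phi))\,k(\rho(\psi))\le k(e(\phi))\,k(e(\psi))\le2k(\langle a_t,\phi-\psi\rangle).$$

Using (3), (4) and $L\ge\Phi\ge\tau$, we obtain

$$\|\hat\theta^{(j^*)}-\theta_t\|\le\frac{4\ell\delta W^2}{\kappa\epsilon_t\tau^2}+\frac{\delta W}{\kappa\epsilon_t\tau}\le\Delta_0\,\frac{G\delta W^2}{\epsilon_t}\le\Delta_0.$$

*(d) If $j<j^*$, then $z_{j^*}<z_j$.* Multiply $\delta_{j^*}W_{j^*}^2<\delta_jW_j^2$ by $\delta_{j^*}<\delta_j$ and take square roots.

If $j^*$ is trained, it is selected by (5) and (d), and there is no mistake by (c).

Otherwise let $z$ be the least $z_j$ among trained scales $j<j^*$. By (5), the selected scale has $z_j\le z$. Summing (b) over all such scales bounds the probability of a mistake by $(J+1)\min\{1,z\}$. On the event in (a), scale $j^*$ fails and every passing scale is trained, so $Z_t\ge\min\{1,z\}$. Hence $E\,Z_t\ge\frac12\min\{1,z\}$. ∎

A random variable $X\in[0,1]$ with mean $p$ satisfies $Ee^{X}\le e^{2p}$ and $Ee^{-X}\le e^{-p/2}$. Consider an adapted sequence $X_i\in[0,1]$ with conditional means $p_i$. By the maximal inequality for nonnegative supermartingales, each of the bounds

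$$\sum_{i\le t}X_i\le2\sum_{i\le t}p_i+\log2T,\qquad \sum_{i\le t}p_i\le2\sum_{i\le t}X_i+2\log2T$$

holds for all $t$ with probability at least $1-1/(2T)$. Apply the first to the mistake indicators and the second to the $Z_i$. Lemma 2 and $\sum_{i\le t}Z_i\le T\epsilon_t$ then give part 1 of Proposition 1.

### B. Regret Caused by the Perturbation

**Lemma 3.** Scale $j$ fails at most $\Lambda\,m(2^{-j})$ times. If $2^{-j}\ge\sigma$, then $W_j\le\Lambda\,n(2^{-j})$ at all times.

*Proof.* There are at most $T$ failures, so we may assume $x=2^{-j}\ge\sigma$. Cover $\Theta$ by at most $n(x)$ balls of radius $x$. By projection, their centers can be taken in the unit ball. Each ball then has initial mass $2^{-(j+1)N}$.

If $\theta_t$ lies in one of these balls, the whole ball lies in $H_j$, because $2x+\sigma\le\delta_j$. A failure in that round means that the ball has mass less than one, and this mass is then doubled. This happens at most $(j+1)N$ times per ball. So there are at most $N(J+1)n(x)$ failures, and each adds less than one to $W_j$. ∎

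Let $P=16G\Lambda^2\Gamma$. The rounds with $T\epsilon_t<P$ form an initial segment, and they contribute less than $P$ to $\sum_tZ_t$.

Consider a later round with $Z_t>0$. Let $j$ be the smallest failing scale, so that $1\le j\le j^*$, and put $x=2^{-j}$. Every $y\in[\max\{x,\sigma\},1]$ lies in $[2^{-i-1},2^{-i}]$ for some $i<j$. For this $i$ we have $\delta_i\le8y$ and, by Lemma 3, $W_i\le\Lambda n(y)$. Scale $i$ passes and $i<j^*$. Hence

$$\epsilon_t<G\delta_iW_i^2\le8G\Lambda^2\,y\,n(y)^2,\qquad Z_t\le z_i\le\frac{8G\Lambda\,y\,n(y)}{\epsilon_t}.$$

Taking infima over $y$ and using $\epsilon_t\ge P/T$ gives

$$T\,h_2(x)\ge2\Gamma,\qquad Z_t\le\min\{1,\ T\,h_1(x)/\Gamma\}.$$

By (2), the first inequality forces $m(x)\le\Gamma$ or $T\,m(x)h_1(x)\le\Gamma^2$. In both cases $m(x)\min\{1,Th_1(x)/\Gamma\}\le\Gamma$. By Lemma 3, the later rounds whose smallest failing scale is $j$ thus contribute at most $\Lambda\Gamma$ in total. Altogether,

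$$\sum_tZ_t\le P+J\Lambda\Gamma\le17G\Lambda^2\Gamma.$$

Since $\epsilon_t$ is nondecreasing, part 2 of Proposition 1 follows. In particular, $C_T=\tilde O(N^5\Gamma/(\kappa\Delta))$ surely.

### C. Regret Caused by Suboptimal Nominal Actions

Call a context $(b,Q)$ *regular* if the cube $Q$ contains a point within $\Delta_0$ of a point of some $\Theta_{b,s}$. Cubes have diameter $\Delta/4$, so this state $s$ is unique. If round $t-1$ is not a mistake, then the context of round $t$ is regular and its state is $s_{t-1}$.

The $\Delta_0$-neighborhood of $\Theta$ is covered by $M$ axis-parallel cubes of side $4\Delta_0$. Each meets on average $(1+2/N)^N\le e^2$ cubes of the random grid. So the expected number of regular contexts is at most $e^2|\mathcal B|M$.

Fix the grid and a regular context with state $s$. Let $\mu_s=(\mu(b,s))_{b\in\mathcal B}\in\mathbb R^d$. In the rounds of this context, write

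$$r_t=\langle x_t,\mu_s\rangle+\zeta_t+\chi_t,\qquad \zeta_t=r_t-\langle a_t,\mu(b_t,s_{t-1})\rangle.$$

Given the past, including $s_{t-1}$, and given $(b_t,a_t)$, the variable $\zeta_t$ is centered and 2-sub-Gaussian. Also $|\chi_t|\le2\epsilon_t+2\cdot\mathbf 1\{t-1\text{ is a mistake}\}$. On the event of Proposition 1, therefore, $\sum_{i\le t}|\chi_i|\le C_t$ for all $t$. Since $D$ only increases,

$$\Big\|\sum_i\omega_i\chi_ix_i\Big\|_{D^{-1}}\le\sum_i\omega_iu_i|\chi_i|\le\sum_i\frac{|\chi_i|}{C_i}\le\int_0^{4T}\frac{dy}{\max\{1,y\}}=1+\log4T.$$

We use the self-normalized inequality [17, Theorem 1]. For predictable vectors $X_i$ and conditionally 2-sub-Gaussian $\zeta_i'$, it states that with probability at least $1-1/T$, at all times,

$$\Big\|\sum_i\zeta_i'X_i\Big\|_{D^{-1}}^2\le4\log\det D+8\log T,\qquad D=I+\sum_iX_iX_i^\top .$$

Take $X_i=\sqrt{\omega_i}\,x_i$ and $\zeta_i'=\sqrt{\omega_i}\,\zeta_i$, and note that $\log\det D\le d\log(1+T)$. We have $D(\hat\mu-\mu_s)=-\mu_s+\sum_i\omega_i(\zeta_i+\chi_i)x_i$ and $\|\mu_s\|\le\sqrt{|\mathcal B|}$. So on these two events $\|\hat\mu-\mu_s\|_D\le\beta$ at all times. By the choice of $x_t$,

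$$y_t:=V(s)-\langle x_t,\mu_s\rangle\le2\beta u_t.$$

Moreover, $\omega_tu_t^2\le1$ gives

$$\sum_t\omega_tu_t^2\le2\sum_t\log(1+\omega_tu_t^2)=2\log\det D\le S:=2d\log(1+T).$$

If $\omega_t<1$, then $u_t=C_t\omega_tu_t^2$. These rounds contribute at most $2\beta C_TS$ to $\sum_ty_t$. Over the other rounds, $\sum_ty_t^2\le4\beta^2S$, and each $y_t$ is zero or at least $g$. Hence

$$\sum_ty_t\le2\beta C_TS+\min\{2\beta\sqrt{ST},\ 4\beta^2S/g\}. \tag{6}$$

Finally, $R(T)=E\sum_t[V(s_{t-1})-\langle a_t,\mu(b_t,s_{t-1})\rangle]$. Every summand is at most 2. It is at most $y_t+2\epsilon_t$ unless $t=1$ or round $t-1$ is a mistake. On the good events, the regret is thus at most $2+C_T$ plus the sum of (6) over the regular contexts. The exceptional events add at most 2 per regular context, and 2 more for Proposition 1. Averaging over the grid and using $\beta=\tilde O(\sqrt d)$ proves Theorem 1. ∎

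## V. Proof of Theorem 2

It suffices to prove the two terms of the bound separately. Constants $c_i>0$ depend only on $\mathcal A$. All arms will be identical. The *overlap* of two probability laws is one minus their total variation distance.

### A. A Model in Which the State Must Be Read

Choose an edge $[v_0,v_1]$ of $\mathcal A$ that avoids the origin, and choose three vectors:

- $p$ of norm $1/2$, such that $\langle\cdot,p\rangle$ is maximized over $\mathcal A$ exactly on this edge;
- $q$ of norm 1, orthogonal to $v_0$ and $v_1$;
- $f$ of norm at most $1/2$, such that $\langle\cdot,f\rangle$ is positive on the edge.

For $y,y'\in\{0,1\}$ and $u\in[0,1]$, define

$$\theta(y,y',u)=p+\gamma(2y-1)(v_1-v_0)+\gamma y'q+uf.$$

Take $\gamma\in(0,1]$ small and then scale $f$ down. The four segments so defined then lie in the unit ball at positive distances from each other, and

$$\langle v_y-a,\theta(y,y',u)\rangle\ge c_1\|a-v_y\|\quad\text{for all }a\in\mathcal A. \tag{7}$$

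Indeed, $v_y$ is the unique maximizing vertex, which gives (7) at the vertices. Convexity extends it to $\mathcal A$.

Let $(Y_t)$ be independent fair bits, let $s_t=(Y_{t-1},Y_t)$, and let $\theta_t=\theta(Y_{t-1},Y_t,U_t)$. The law of $U_t$ given $Y_t$ is chosen below. The separation and the gap are bounded below by constants. By (7), $R(T)\ge c_1\sum_tE\|a_t-v_{Y_{t-1}}\|$, and hence

$$R(T)\ge\frac{c_1}2\sum_{t=1}^{T-1}E\Big[\operatorname{dist}(a_t,[v_0,v_1])+\|a_{t+1}-v_{Y_t}\|\Big]. \tag{8}$$

Choose $c_2\le1$ so that $\langle a,f\rangle\ge c_2$ within distance $c_2$ of the edge. Suppose that $a_t$ is within $c_2\lambda$ of the edge, where $\lambda\le1$. Then, given $a_t$ and $Y_{t-1}$, observing $r_t$ is equivalent to observing

$$U_t+xY_t+\frac{\eta_t}{\langle a_t,f\rangle},\qquad\text{where } x=\frac{\gamma\langle a_t,q\rangle}{\langle a_t,f\rangle}\in[-\lambda,\lambda]. \tag{9}$$

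We therefore need two thin sets that no small shift can pull apart.

**Lemma 4.** Let $\lambda\le1/2$ be a power of two and let $F\ge0$ be an integer. There are sets $A_0,A_1\subset[0,2\lambda)$ of positive length, containing 0 and closed under truncation of binary expansions, such that:

1. each meets at most $\max\{1,\,3\sqrt{\lambda/l},\,2^{1-F}\lambda/l\}$ half-open dyadic intervals of any given length $l$;
2. for every $|x|\le\lambda$, the uniform laws on $A_0$ and $A_1+x$ have overlap at least $2^{-F-1}$.

The proof is in Appendix C.

### B. Regret Caused by Ambiguous Rewards

Fix $\delta$. Write $m,h_1,h_2$ for the values at $\delta$, and $\Gamma_\delta$ for the minimum in (2). Let $\lambda$ be the largest power of two not exceeding $\Gamma_\delta/(2T)$. Let $F\ge0$ be the least integer with $2^{-F}\lambda\le h_1$. Then

$$\frac{\Gamma_\delta}{4T}\le\lambda\le h_2,\qquad 2m\,2^{-F}\ge m\min\{1,h_1/\lambda\}\ge\Gamma_\delta. \tag{10}$$

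For a radius $y\in[\max\{\delta,\sigma\},1]$, take a dyadic length $l\in(y,2y]$. By Lemma 4, each of $A_0,A_1$ meets at most

$$\max\{1,\,3\sqrt{h_2/y},\,2h_1/y\}\le3n(y) \tag{11}$$

dyadic intervals of length $l$. Let $\mathcal H_t$ contain the learner's random seed and all bits, emitted values and noise before round $t$.

*Case $\delta\ge\sigma$.* Take $\eta_t=0$ and $K=\lceil m\rceil\le T$. For $y\in\{0,1\}$, draw atoms $u_{y,1},\dots,u_{y,K}$ independently and uniformly from $A_y$, and put $u_{y,0}=0$. Let the indices $I_t$ be i.i.d., equal to each of $1,\dots,K$ with probability $1/T$ and to 0 otherwise. Include their past values in $\mathcal H_t$, and set $U_t=u_{Y_t,I_t}$.

By (11) and $K+1\le3n(\delta)$, every realization of the atoms gives a model with profile $12n$. It suffices to bound the regret averaged over the atoms.

Call round $t$ *fresh* if $I_t\notin\{0,I_1,\dots,I_{t-1}\}$. The conditional probability $\pi_t$ of this event given $\mathcal H_t$ satisfies

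$$\pi_t\le\frac{2m}T,\qquad E\pi_t\ge\frac m{eT}, \tag{12}$$

because $E\pi_t=(K/T)(1-1/T)^{t-1}$. Given $\mathcal H_t$ and freshness, $Y_t$ is fair and $U_t$ is uniform on $A_{Y_t}$. So the laws of (9) under $Y_t=0$ and $Y_t=1$ have overlap at least $2^{-F-1}$.

*Case $\delta<\sigma$.* Here $m=T$. Call every round fresh, so that $\pi_t=1$ and (12) holds. Let $\eta_t$ be uniform on $[-\sigma,\sigma]$. Draw $U_t'$ uniformly from $A_{Y_t}$, and obtain $U_t$ by rounding it down to a multiple of the dyadic length $l\in(\sigma,2\sigma]$. Given $Y_t$, the variable $U_t$ takes at most $3n(\sigma)$ values, all in $A_{Y_t}$. By (11), the model has profile $12n$.

Recall that $c_2\le\langle a_t,f\rangle\le1/2$ in (9). Given $U_t'$, the variable $U_t+\eta_t/\langle a_t,f\rangle$ therefore has density at least $c_2/(2\sigma)$ on $[U_t'-2\sigma,U_t']$. Its law thus dominates $c_2$ times the law of $U_t'-\eta'$, where $\eta'$ is independent and uniform on $[0,2\sigma]$. Convolution does not decrease overlap, so the two laws of (9) have overlap at least $c_22^{-F-1}$.

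*Both cases.* Condition on $\mathcal H_t$. If $a_t$ is farther than $c_2\lambda$ from the edge, the first term in (8) exceeds $c_2\lambda$. Otherwise we use the overlap. The action $a_{t+1}$ is a function of $\mathcal H_t$ and $r_t$, and $\|a-v_0\|+\|a-v_1\|\ge\|v_1-v_0\|$ for every $a$. So the second term in (8) has conditional mean at least $\pi_tc_22^{-F-2}\|v_1-v_0\|$.

By (10) and (12), each summand in (8) therefore has conditional mean at least

$$c_3\min\{\lambda,\pi_t2^{-F}\}\ge c_3\frac{T\pi_t}{2m}\min\Big\{\lambda,\frac{2m2^{-F}}T\Big\}\ge\frac{c_3\pi_t\Gamma_\delta}{8m}.$$

Taking expectations and summing gives $R(T)\ge c_4\Gamma_\delta$. Choose $\delta$ with $\Gamma_\delta\ge\Gamma/2$.

### C. Regret Caused by Unknown Means

This is the usual two-point argument. Take one state, no noise, and $\theta_t=\theta(Y_t,0,0)$, where the $Y_t$ are i.i.d. Bernoulli with mean $\frac12\pm\nu$ and

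$$\nu=\max\Big\{\frac g{2\gamma\|v_1-v_0\|^2},\ \frac1{4\sqrt T}\Big\}.$$

For small $\gamma$ and $c$, we have $\nu\le1/4$ and both models have gap $g$. The regrets of any action in the two models are nonnegative and sum to at least $2\nu\gamma\|v_1-v_0\|^2$. The relative entropy per round is at most $16\nu^2$. By Pinsker's inequality, the two laws of $a_t$ have overlap at least $1/2$ while $t-1\le1/(32\nu^2)$, and $1/(32\nu^2)\le T/2$. So one of the models has regret at least $c_5/\nu\ge c_6\min\{\sqrt T,1/g\}$. ∎

## VI. Extensions and Further Discussion

### A. General Stationary Processes

A support of dimension one or more is an obstacle when new randomness fills it in every round. Dynamics can remove that obstacle. Take one arm and no additive noise, and let $(\theta_t)_{t\in\mathbb Z}$ be any stationary process in the unit ball, unaffected by the learner. An oracle that knows its law and sees all past *vectors* earns

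$$V^*=E\max_{a\in\mathcal A}\big\langle a,E[\theta_1\mid\theta_0,\theta_{-1},\dots]\big\rangle$$

per round, and no policy earns more. Write $[\theta]_Q=\lfloor Q\theta\rfloor/Q$ coordinatewise, and let $H$ denote entropy. The lower information dimension rate [12] is

$$\underline d=\liminf_{Q\to\infty}\ \lim_{K\to\infty}\frac{H([\theta_1]_Q,\dots,[\theta_K]_Q)}{K\log Q}.$$

**Theorem 3.**

1. There is a policy, depending only on $\mathcal A$ and observing only the rewards, such that $\frac1TE\sum_{t\le T}r_t\to V^*$ for every stationary process with $\underline d=0$.
2. Let $N\ge3$. For every $\nu>0$ there is a stationary ergodic process with $\underline d\le\nu$ and $V^*\ge\kappa/3$ on which every policy has $E\,r_t\le\nu$ for all $t$, even if it knows the law.

The proof is in Appendix D. Part 1 covers every bounded measurable observable of a system with finite Kolmogorov–Sinai entropy, since that entropy bounds the entropy rate of every quantization. Examples are finite-state chains, Lipschitz dynamics on compact manifolds of any dimension, and their products. One such product is sum-of-sinusoids fading modulated by a Gilbert–Elliott chain. No separation is needed.

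### B. The Value of the Side Information

Suppose that $\sigma=0$, that $\inf_xx\,n(x)=0$, and that the sets $\Theta_{b,s}$ are known. Use a uniform perturbation of any size $\epsilon>0$, and cover $\Theta$ by $n(x)$ balls of radius $x<\Delta/2$. Apply Lemma 1 to their centers. The probability that another state of the pulled arm can explain the reward is at most $12\sqrt N\,x\,n(x)/(\kappa\epsilon\Delta)$, and hence zero. This is a case of the almost sure injectivity in [8], [9].

So recovery is free when the supports are known. In this regime, $\Gamma$ measures what that knowledge is worth.

### C. A Fixed Noise Level

For fixed $\sigma>0$ the minimax regret is linear, and we can identify its slope. Let $\lambda_\sigma=\min\{1,\sqrt{h_1(\sigma)},h_2(\sigma)\}\ge\sigma$. Restart Algorithm 2 every $T_0=\lceil2n(\sigma)/\sigma^2\rceil$ rounds. Then $\Gamma(n,\sigma,T_0)+\sqrt{T_0}\le2T_0\lambda_\sigma$. By Theorems 1 and 2, the minimax long-run loss per round is $\lambda_\sigma$ up to a power of $\log T_0$.

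### D. Limitations

The logarithmic factors and the dependence on $N$, $|\mathcal B|$ and $\Delta$ are not optimized. Algorithm 1 integrates over $\mathbb R^N$, and we make no claim that it is computationally efficient in high dimension. Theorem 3 gives no rate of convergence.

## VII. Conclusion

Recovering a hidden state from linear rewards does not require a known finite list of reward vectors. The cost of recovery is the quantity $\Gamma$ in (2), which accounts for unknown supports and additive noise together, and an adaptive algorithm attains it. Without noise, regret of order $\sqrt T$ survives up to dimension one half, and sublinear regret survives exactly below dimension one. For stationary processes of zero information dimension rate, scalar rewards are asymptotically as useful as the full reward vectors.

## Appendix A: Proof of Lemma 1

The projection of $\xi$ on a unit vector has density at most the ratio of the volumes of the unit balls in dimensions $N-1$ and $N$. This ratio is at most $\sqrt N$.

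Assume $\rho>0$. If $|c|\le2\|u\|$, then $\Pr(|X|\le x)\le2\sqrt N x/\|u\|\le6\sqrt Nx/\rho$. Otherwise $|X|\ge\rho/3$, and the same bound is trivial.

The inequality $k_j(X)\ge k_j(\rho)$ follows from $|X|\le\rho$. If $\rho\le\delta_j$, both sides equal one. If $\rho>\delta_j$, then

$$E\,k_j(X)=\frac{\delta_j}\rho+\delta_j\int_{\delta_j}^\rho\frac{\Pr(|X|\le x)}{x^2}\,dx\le\frac{\delta_j}\rho\Big(1+6\sqrt N\log\frac\rho{\delta_j}\Big)\le\ell\,k_j(\rho),$$

since $\rho/\delta_j\le2^J$. ∎

## Appendix B: Proof of Corollary 1

The terms of (2) with $\delta\ge\sigma$ do not depend on $\sigma$. The terms with $\delta<\sigma$ are all equal, and they dominate their noiseless counterparts. So for $\sigma>0$,

$$\Gamma(n,\sigma,T)=\max\Big\{\Gamma(n,0,T),\ T\min\{1,\sqrt{h_1(\sigma)},h_2(\sigma)\}\Big\}.$$

It remains to treat $\sigma=0$. For $n\equiv K$ we have $h_i(\delta)=K^i\delta$, and the supremum is attained at $\delta=1$. For $n(x)=x^{-\alpha}$ we have $h_i(\delta)=\delta^{\max\{1-i\alpha,0\}}$, and there are three cases.

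- Let $\alpha\le1/2$. The first term of (2) is at most $T^\alpha$ for $\delta\ge1/T$, and the second is at most $T^\alpha$ for $\delta\le1/T$. The minimum equals $T^\alpha$ at $\delta=1/T$.
- Let $1/2\le\alpha<1$. The product $mh_1$ is largest at $\delta=T^{-1/\alpha}$. There the second term is the minimum, and it equals $T^{(3\alpha-1)/(2\alpha)}$.
- Let $\alpha\ge1$. All three terms equal $T$ for small $\delta$.

If $h=\inf_xx\,n(x)>0$, then $n$ is unbounded and $h_2\ge h_1\ge h$, so $\Gamma\ge T\min\{1,h\}$. If $h=0$, use the bound $\Gamma\le\max\{n(x),T\sqrt{h_1(x)}\}$, valid for every $x$, to get $\Gamma=o(T)$.

The same bound with $x=T^{-2}$ gives $\Gamma\le n(T^{-2})$. Conversely, $h_i(x)\ge x$ implies $\Gamma\ge n(x)$ when $T=\lceil2n(x)/x\rceil$. These two inequalities prove the polylogarithmic criterion. ∎

## Appendix C: Proof of Lemma 4

Let $\lambda=2^{-k}$. Let $A_0$ consist of the points of $[0,2\lambda)$ whose binary digits vanish at positions $k+1,k+3,\dots,k+2F-1$. Define $A_1$ in the same way with positions $k+2,k+4,\dots,k+2F$. Both sets have length $2^{1-F}\lambda$.

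For $l=2^{-i}\lambda$ with $i\ge0$, each set meets at most $2^{i+1-\min\{F,\lfloor i/2\rfloor\}}$ dyadic intervals of length $l$. For $l\ge2\lambda$ it meets one. This proves part 1.

Let $u$ be uniform on $[\lambda,2\lambda)$ if $x\ge0$, and uniform on $[0,\lambda)$ otherwise. Then $u-x\in[0,2\lambda)$. We have

$$\lfloor2^i(u-x)\rfloor=\lfloor2^iu\rfloor+\lfloor\operatorname{frac}(2^iu)-2^ix\rfloor.$$

So digit $i$ of $u-x$ equals, modulo 2, digit $i$ of $u$ plus a function of $x$ and the less significant digits of $u$.

Condition on the digits of $u$ beyond position $k+2F$, and reveal the others in the order $k+2F,\dots,k+1$. The event $\{u\in A_0,\ u-x\in A_1\}$ imposes exactly one constraint at each of these positions. Each constraint holds with conditional probability $1/2$. Therefore $A_0\cap(A_1+x)$ has length at least $4^{-F}\lambda$. Dividing by $2^{1-F}\lambda$ proves part 2. ∎

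## Appendix D: Proof of Theorem 3

*Part 1.* We construct a countable family of block policies whose rewards approach $V^*$, and then compete with the family.

Fix $\nu>0$. By martingale convergence, some measurable rule based on the last $k$ vectors earns at least $V^*-\nu$. Approximate it in $L^1$ by a map $\Psi$ consisting of a polynomial map with rational coefficients followed by projection onto $\mathcal A$. We may thus assume

$$E\langle\Psi(\theta_{t-k},\dots,\theta_{t-1}),\theta_t\rangle\ge V^*-2\nu.$$

Let $L$ be a Lipschitz constant of $\Psi$ on $[-1,1]^{Nk}$.

A block policy is specified by $\Psi$, a rational $\epsilon\in(0,1)$, integers $Q$ and $K$, and a rational distribution $P$ of full support on $([-1,1]^N\cap Q^{-1}\mathbb Z^N)^K$. In round $t$ of a block of length $K$ it acts as follows.

- It takes $\bar a_t=\Psi(\hat\theta_{t-k},\dots,\hat\theta_{t-1})$, or $a^\circ$ if $t\le k$.
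- It plays $a_t=(1-\epsilon)\bar a_t+\epsilon(a^\circ+\kappa\xi_t)$, with $\xi_t$ uniform on the unit ball.
- It forms the slab $H_t=\{\phi:|r_t-\langle a_t,\phi\rangle|\le\sqrt N/Q\}$.
- It lets $P_t$ be the law under $P$ of the $t$th entry, given that entry $i$ lies in $H_i$ for all $i<t$. The estimate $\hat\theta_t$ is the mean of $P_t$ conditioned on $H_t$.

Since $[\theta_t]_Q\in H_t$ for all $t$, the chain rule gives

$$\prod_{t\le K}P_t(H_t)\ge P([\theta_1]_Q,\dots,[\theta_K]_Q).$$

Fix $\nu'>0$. Because $\underline d=0$, there are arbitrarily large $Q$ and $K$, and a distribution $P$, for which the expected negative logarithm of the right side is at most $\nu'K\log Q$. The expected number of rounds with $P_t(H_t)<Q^{-1/2}$ is then at most $2\nu'K$. In those rounds the error is at most $2\sqrt N$. In every other round,

$$\|\hat\theta_t-\theta_t\|\le\sqrt Q\int_{H_t}\|\phi-\theta_t\|\,dP_t(\phi).$$

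The triple $(P_t,\bar a_t,\theta_t)$ is independent of $\xi_t$. By the first claim of Lemma 1, the right side has mean at most $6N/(\kappa\epsilon\sqrt Q)$. The expected reward per round of the block policy is therefore at least

$$V^*-2\nu-2\epsilon-\frac{2k}K-kL\Big(4\sqrt N\nu'+\frac{6N}{\kappa\epsilon\sqrt Q}\Big).$$

Choosing $\nu,\epsilon,\nu',Q,K$ in this order brings it arbitrarily close to $V^*$.

List all block policies, with repetitions allowed, so that the $i$th has block length at most $i$. Let epoch $i$ consist of $i^6$ periods of length $i!$. In each period, use Exp3 [18] to choose one of the first $i$ policies, and run it on consecutive blocks. For bounded rewards fixed in advance, Exp3 with $i$ choices and horizon $i^6$ has expected regret $O(\sqrt{i^7\log i})$ at every time up to the horizon. This applies to the average rewards of the periods, because the process is exogenous and all perturbations can be drawn beforehand.

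For $T$ in epoch $i$, the regret to any fixed block policy is thus $O(i!\,i^4)$ plus a constant. This is $o(T)$, since $T\ge(i-1)!\,(i-1)^6$. By stationarity, that policy has the same expected reward in every block. Part 1 follows.

*Part 2.* Divide time into independent periods of length $K\ge\max\{2,3/\nu\}$, with a uniformly random phase. The first vector $\Xi$ of a period is uniform on the unit ball of the first three coordinates. The other $K-1$ vectors are $\pm(1,0,\dots,0)$. Their signs are given by the first $K-1$ binary digits of $\operatorname{frac}(A\|\Xi\|^2)$, for a large constant $A$. The process is stationary and ergodic, and $\underline d\le3/K\le\nu$.

Give the learner the phase and all earlier periods. The first reward of a period reveals at most the projection $y$ of $\Xi$ on one unit vector of $\mathbb R^3$. This projection has density $\frac34(1-y^2)$. Given $y$, the vector $\Xi$ is uniform on a disc, so $\|\Xi\|^2$ is uniform on $[y^2,1]$. Hence $\operatorname{frac}(A\|\Xi\|^2)$ is within total variation distance $1/(A(1-y^2))$ of the uniform law.

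Averaging over $y$, the joint law of the learner's information and the signs is within $3/(2A)$ of a law under which the signs are fair, mutually independent, and independent of that information. Under that law, every later reward of the period has mean zero. The first reward has mean zero as well. Thus $E\,r_t\le3/A$ in every round.

The oracle locates the periods from the norms of past vectors, and it computes the signs from $\Xi$. A known fair sign earns half the width of $\mathcal A$ in the first coordinate, which is at least $\kappa$. So $V^*\ge(1-1/K)(\kappa-3/A)$. Taking $A$ large completes the proof. ∎
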